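# Lower bounds for shrinkage estimators of discrete probabilities and the exact regret of cross-validation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much mean squared error can be saved by replacing the cross-validated shrinkage weight of Łazęcka and Mielniczuk with another data-driven weight, given $n$ observations on $m$ cells. For the uniform target, no weight saves more than order $1/(nm^2)+1/n^2$ throughout a ball around any distribution, and this order is attained. The radius of the ball is a fixed fraction of the typical distance between the frequencies and the target. A similar bound holds for the independence target when both table dimensions are large but at most $n$, and the margins are bounded by a constant multiple of the uniform ones. For the uniform target and $n,m\to\infty$, we find the minimax regret of weights against both the SE and the MSE oracle, with exact constants. Cross-validation attains both. Against the MSE oracle it is asymptotically minimax among *all* estimators if and only if $\limsup m/\sqrt n\le 1.2313\ldots$

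**Keywords** Discrete distribution · Shrinkage estimator · Cross-validation · Lower bound · Minimax regret · Diffusion

## 1 Introduction

This paper determines how well the weight of a shrinkage estimator of discrete probabilities can be chosen from data. When the number of cells is large, frequencies are noisy, and it is common to average them with a low-dimensional target. Hausser and Strimmer (2009) use the uniform distribution as the target, and Sechidis et al. (2019) use the product of the sample margins.

Łazęcka and Mielniczuk (2022) proposed to aim at the weight minimising the squared error (SE) of the sample at hand, rather than its mean (MSE). They observed that the SE oracle has no larger risk than the MSE oracle, estimated it by cross-validation, and found that the resulting rule works well in simulations. Their limit theorems concern the weights for a fixed distribution. They leave open how close the *risk* of the rule comes to either oracle, and whether another rule comes closer.

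We give three answers. First, another weight can improve on cross-validation only negligibly, even on a small ball. For the uniform target this holds around every distribution and for all $n$ and $m$. For the independence target it holds for large tables with regular margins. Secondly, for the uniform target we compute the minimax regret of weights as $n,m\to\infty$. Against the SE oracle it is asymptotic to $1/(8n)$. Against the MSE oracle it passes from $2/(nm)$ to $\frac{25\sqrt5}{54}n^{-3/2}$ along an explicit curve. Thirdly, we find the exact number of cells beyond which an estimator outside the shrinkage family has smaller maximal regret against the MSE oracle.

Section 2 fixes notation and reviews earlier work. Section 3 shows that the cross-validation error acts on the likelihood as the generator of a diffusion. Section 4 uses this to prove the local bound, Sect. 5 treats minimax regret, and Sect. 6 concludes. Longer calculations are in the appendices.

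## 2 Shrinkage weights: previous approaches

### 2.1 Oracle and cross-validated weights

Let $x_1,\dots,x_n$, $n\ge3$, be independent observations from a distribution $p$ on $m\ge2$ cells, with frequencies $\hat p$. Vector norms are Euclidean, $e_x$ is the unit vector of cell $x$, and $u$ is the uniform distribution. The letters $C$ and $c$ denote positive constants, absolute unless stated otherwise.

We consider two targets $\hat p^{(1)}$.

- **Uniform target:** $\hat p^{(1)}=u$. We put $\theta=p-u$.
- **Independence target:** the cells form a $k\times l$ table and $\hat p^{(1)}=\hat p^X\otimes\hat p^Y$, where superscripts denote margins. We put $\theta=p-p^X\otimes p^Y$.

Write $\xi=\hat p-p$, $Z=\hat p-\hat p^{(1)}$ and $D=\|Z\|^2$. The estimator $\hat p_\lambda=\lambda\hat p^{(1)}+(1-\lambda)\hat p$ has error
$$SE(\lambda)=\|\hat p_\lambda-p\|^2=\|\xi\|^2-2\lambda\langle\xi,Z\rangle+\lambda^2D.\tag{1}$$
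The oracles $\lambda_{SE}$ and $\lambda_{MSE}$ minimise $SE(\lambda)$ and $\mathbb E\,SE(\lambda)$ over $[0,1]$.

Let $Z_{-i}$ be $Z$ computed without $x_i$. Cross-validation estimates $\langle\xi,Z\rangle$ by
$$\hat N=\langle\hat p,Z\rangle-\frac1n\sum_iZ_{-i}(x_i).$$
We denote by $\hat\lambda$ a minimiser of $\lambda^2D-2\lambda\hat N$ over $[0,1]$. This is $\hat\lambda^U_{SE}$ or $\hat\lambda^{Ind}_{SE}$ of Łazęcka and Mielniczuk (2022, Theorem 2), truncated to $[0,1]$.

A *weight* is any statistic $\tilde\lambda$ with values in $[0,1]$. For a weight $\tilde\lambda$ and an arbitrary estimator $\tilde p$, define
$$\mathrm{Gain}(\tilde\lambda,p)=\mathbb E\,SE(\hat\lambda)-\mathbb E\,SE(\tilde\lambda),\qquad \mathrm{Reg}(\tilde p,p)=\mathbb E\|\tilde p-p\|^2-\mathbb E\,SE(\lambda_{MSE}).$$

### 2.2 Known bounds

Cross-validatory shrinkage to $u$ goes back to Stone (1974), and risk approximations for growing $m$ to Fienberg and Holland (1973). For related count models, Xie et al. (2016) prove first-order optimality of unbiased risk estimation. Chen and Lei (2026) bound the order of its regret for binomials. For means in a Hilbert space and a fixed distribution, Muandet et al. (2016) obtain regret $O(n^{-3/2})$, improved to $O(n^{-2})$ by Utpala and Sriperumbudur (2022). In the Gaussian model, the James–Stein regret is at most twice the variance of one coordinate (Donoho and Johnstone 1995), which corresponds to our term $2/(nm)$.

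All of these are upper bounds. The closest lower bounds concern bandwidth selection, where cross-validation has the optimal rate (Hall and Marron 1987) but not the optimal constant (Hall and Johnstone 1992). We know of no such bounds for multinomial weights.

## 3 Cross-validation error as a diffusion generator

Put $\zeta_i=e_{x_i}-p$, $\Sigma=\mathrm{diag}(p)-pp^T$, and
$$A=\langle\theta,\xi\rangle,\qquad B=\frac1{n(n-1)}\sum_{i\ne j}\langle\zeta_i,\zeta_j\rangle .$$
The error of cross-validation is
$$\mathcal E=\langle\xi,Z\rangle-\hat N=\frac1n\sum_iZ_{-i}(x_i)-\langle p,Z\rangle=:A+B+R.\tag{2}$$
For the uniform target, the vectors $Z_{-i}=\theta+(n-1)^{-1}\sum_{j\ne i}\zeta_j$ average to $Z$. Hence $\mathcal E=n^{-1}\sum_i\langle\zeta_i,Z_{-i}\rangle$ and $R=0$.

For a weight $\tilde\lambda$ put $\psi=\hat\lambda-\tilde\lambda$. By (1),
$$SE(\tilde\lambda)-SE(\hat\lambda)=D\psi^2+2\psi\mathcal E+2\psi(\hat N-\hat\lambda D).\tag{3}$$
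The last term is nonnegative by the first-order condition for $\hat\lambda$. The middle term is handled by an exact identity.

**Lemma 1** *For any statistic $\psi$, the polynomial $\Psi(p)=\mathbb E_p\psi$ satisfies*
$$\mathbb E_p[\psi(A+B)]=\mathcal L\Psi(p),\qquad \mathcal L=\frac1n\langle\Sigma\theta,\nabla\rangle+\frac1{n(n-1)}\mathrm{tr}(\Sigma^2\nabla^2).$$

*Proof* Let $f(p)=\prod_ip(x_i)$. For any vector $v$ we have $(\Sigma v)(x_i)=p(x_i)\langle\zeta_i,v\rangle$. Therefore
$$\langle\Sigma v,\nabla f\rangle=f\sum_i\langle\zeta_i,v\rangle,\qquad (\Sigma v)^T\nabla^2f\,(\Sigma v)=f\sum_{i\ne j}\langle\zeta_i,v\rangle\langle\zeta_j,v\rangle .$$
Take $v=\theta$ in the first formula and sum the second over an orthonormal basis. This gives $\mathcal Lf=(A+B)f$. Multiply by $\psi$ and sum over samples. □

The operator $\mathcal L$ generates the diffusion
$$dp_t=\Sigma(p_t)\Big(n^{-1}\theta(p_t)\,dt+\sqrt{2/(n(n-1))}\,dW_t\Big),\tag{4}$$
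where $W$ is a standard Brownian motion in $\mathbb R^m$. This is a stochastic replicator equation (cf. Fudenberg and Harris 1992), with polynomial coefficients. Each coordinate $p_t(x)$, and also $1-\sum_xp_t(x)$, solves a homogeneous linear equation. A solution started in the simplex therefore stays there and exists for all time.

We also need the following moments, derived in Appendix A.

**Lemma 2** *Let $s=\|p\|^2$ and $\omega=\sum_xp(x)\theta(x)^2$. The variables $A$ and $B$ are centred and uncorrelated, with $\mathbb EA^2=\theta^T\Sigma\theta/n$ and $\mathbb EB^2=2\,\mathrm{tr}\Sigma^2/(n(n-1))$. Moreover,*
$$\|\xi\|^2=\frac{1-s}n-\frac2n\langle p,\xi\rangle+\frac{n-1}nB,\tag{5}$$
$$\|A\|_{L^4}^2\le C\Big(\frac\omega n+\frac{\|\theta\|^2}{n^2}\Big),\qquad \|B\|_{L^4}^2+\Big\|\,\|\xi\|^2-\frac{1-s}n\Big\|_{L^4}^2\le C\,\frac{s+1/n}{n^2}.$$

## 4 A local lower bound for both targets

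Fix a distribution $p_0$, and let
$$r^2=\|\theta(p_0)\|^2+1/n,\qquad \mathcal B_\varepsilon(p_0)=\{p:\|p-p_0\|\le\varepsilon r\}.$$
In the cases below, $r$ is the typical order of $\|Z\|$. The competing weight may be tailored to $p_0$.

**Theorem 1** *For every $0<\varepsilon\le1$ and every weight $\tilde\lambda$,*
$$\min_{p\in\mathcal B_\varepsilon(p_0)}\mathrm{Gain}(\tilde\lambda,p)\le C\varepsilon^{-4}\beta$$
*in each of the following cases.*

(i) *The target is uniform, $p_0$ is arbitrary, and*
$$\beta=\frac1{nm^2}+\frac1{n^2}.$$

(ii) *The target is the independence target, $\max p_0^X\le\Lambda/k$, $\max p_0^Y\le\Lambda/l$, $k_0\le k,l\le n$, and*
$$\beta=\frac1{nm\min(k,l)}+\frac1{n^2}.$$
*Here $C$ and $k_0$ depend only on $\Lambda$.*

For comparison, the variance of a single frequency under $u$ is about $1/(nm)$. Proposition 1 below shows that the order in (i) is attained.

It suffices to treat $\varepsilon$ below a small constant. In case (i) let $\mathcal N=\mathcal B_\varepsilon(p_0)$. In case (ii) let $\mathcal N$ be the part of this ball where $\max p^X\le2\Lambda/k$ and $\max p^Y\le2\Lambda/l$, and let all constants depend on $\Lambda$. Put $\mu=1/m+r$ and $\gamma=\mu/(nr^2)$. Since $1/n\le r^2\le3$,
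$$\frac1{nr}\le\gamma\le2,\qquad r^2\gamma^2\le2\beta.\tag{6}$$
The next lemma is proved in Appendix B.

**Lemma 3** *For small $\varepsilon$ and all $p\in\mathcal N$:*

(a) *$\|\theta\|\le2r$ and $\max p\le C\mu$;*

(b) *$P(D<r^2/64)\le C\gamma^2$;*

(c) *$\mathbb ER^2\le C\beta/n$.*

The proof of the theorem turns a gain into a differential inequality and follows it along (4). Differential inequalities of this type were used by Hodges and Lehmann (1951), and diffusions by Brown (1971), to study admissibility.

*Proof of Theorem 1* **Step 1: a differential inequality.** Let $a=r^2/128$, $\psi=\hat\lambda-\tilde\lambda$ and $\Psi(p)=\mathbb E_p\psi$. As $|\psi|\le1$,
$$\mathbb ED\psi^2\ge2a\,\mathbb E\psi^2-2aP(D<2a),\qquad 2\psi R\ge-a\psi^2-R^2/a .$$
Combining these with (3), (6) and Lemmas 1 and 3 gives, on $\mathcal N$,
$$\mathrm{Gain}(\tilde\lambda,p)\le C_1\beta-a\Psi^2-2\mathcal L\Psi .$$
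Suppose the gain is at least $C_1\beta+\delta$ throughout $\mathcal N$, with $\delta>0$. Then
$$2\mathcal L\Psi\le-\delta-a\Psi^2\quad\text{on }\mathcal N.\tag{7}$$
We must show that $\delta\le C\varepsilon^{-4}\beta$.

**Step 2: the exit time.** Start (4) at $p_0$, let $\tau$ be its exit time from $\mathcal N$, and put $T=c\,\varepsilon^2n/\mu$. We show that, for small $c$,
$$q:=P(\tau\le T)\le\min(1/2,\,C\gamma^2).\tag{8}$$
Constants $C$ in this step do not depend on $c$. We use the standard fact that a continuous martingale started at zero, with quadratic variation at most $v$, reaches $z>0$ with probability at most $e^{-z^2/(2v)}$.

Both $\|\Sigma\|_{op}$ and $\mathrm{tr}\Sigma^2$ are at most $\max p$. Before $\tau$, the process $\|p_t-p_0\|^2$ therefore has drift
$$\frac2n\langle\Sigma\theta,p_t-p_0\rangle+\frac{2\,\mathrm{tr}\Sigma^2}{n(n-1)}\le\frac{C\mu r^2}n .$$
For small $c$, the drift contributes at most $\varepsilon^2r^2/2$ by time $T\wedge\tau$. The quadratic variation by that time is at most $CT\mu^2\varepsilon^2r^2/n^2=Cc\,\varepsilon^4r^4\gamma$. So the boundary of the ball is reached with probability at most $e^{-1/(Cc\gamma)}$.

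In case (ii), also consider a row $S$. Before $\tau$ we have $\|\Sigma\mathbf 1_S\|\le2p_t(S)\le4\Lambda/k$. Since $T\le cn/r$, the accumulated drift of $p_t(S)$ is at most $8c\Lambda/k$, and its quadratic variation is at most $Cc\Lambda^2/(k^2\sqrt n)$. Columns are treated in the same way. Some margin thus reaches its bound with probability at most $2ne^{-\sqrt n/(Cc)}$, which is at most $1/(4n^2)$ for small $c$. By (6), these estimates give (8).

**Step 3: integration.** Let $F(t)=\mathbb E\Psi(p_{t\wedge\tau})$. By Itô's formula, $F'(t)=\mathbb E[\mathcal L\Psi(p_t);\,t<\tau]$ for almost every $t$. Also $\mathbb E[\Psi(p_t)^2;\,t<\tau]\ge F(t)^2-q$ for $t\le T$. Hence (7) and (8) give
$$2F'+aF^2\le aq-\delta/2\quad\text{a.e. on }[0,T].$$
With $\varphi(t)=\sin(\pi t/T)$, integration by parts yields
$$\int_0^T\varphi^2(2F'+aF^2)=\int_0^T(a\varphi^2F^2-4\varphi\varphi'F)\ge-\frac4a\int_0^T\varphi'^2=-\frac{4\pi^2}{aT^2}\int_0^T\varphi^2 .$$
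Therefore $\delta/2\le aq+4\pi^2/(aT^2)\le C\varepsilon^{-4}r^2\gamma^2$, and (6) completes the proof. □

## 5 Minimax regret for the uniform target

### 5.1 The regret of cross-validation

From now on the target is $u$. Put
$$\rho=\frac1m+\frac1{\sqrt n},\quad g=1-\frac1m,\quad b=\|\theta\|^2,\quad d=\mathbb ED=\frac{g+(n-1)b}n,\quad \nu=\frac g{nd},\quad V=2A+B .$$
Then $d\ge\max(b,1/(2n))$ and $0<\nu\le1$. Also $s=1/m+b$, $\omega=b/m+\sum_x\theta(x)^3$ and $\theta^T\Sigma\theta=\omega-b^2$.

Direct calculation gives $\hat N=(g-D)/(n-1)\ge0$ and $\lambda_{MSE}=(n\nu-1)/(n-1)$. With (5), we obtain
$$D-d=\frac{n-1}nV,\quad \hat N-\lambda_{MSE}D=-\nu V,\quad D-\hat N=b+V,\quad \nu b=\frac{g(1-\nu)}{n-1}.\tag{9}$$

Let $\sigma^2=\omega/n+(s+1/n)/n^2$. By Lemma 2, the $L^4$ norms of $A$, $B$, $\mathcal E$ and $V$ are at most $C\sigma$. Since $\omega\le b(1/m+\sqrt b)$, we have $\sigma^2\le Cd(1/m+\sqrt d)/n$, and so
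$$\sigma^2\le C\rho d^2,\qquad \sigma^4\le C\rho^2d^3/n.\tag{10}$$

**Lemma 4** *Let*
$$M(p)=\frac{2\nu\,(1+(1-\nu)^2)}{nm}+4\nu^2(1-\nu)\sum_x\theta(x)^3,\qquad \eta(p)=\frac{\nu\sigma^3}{d^2}+\frac{\rho^2}n .$$
*Then $\eta\le C\rho^{3/2}/n$, and*
$$M-C\eta-\frac{C\rho^2d^2}{nb^2}\le\mathrm{Reg}(\hat p_{\hat\lambda},p)\le M+C\eta,$$
*where the lower bound requires $b>0$.*

*Proof* The bound on $\eta$ follows from (10). Let $G=\{D\ge d/2\}$. Off $G$, every $\lambda\in[0,1]$ has $SE(\lambda)\le(\sqrt D+\sqrt b)^2\le3d$. Moreover $dP(G^c)\le C\sigma^4/d^3\le C\rho^2/n$. So we may work on $G$.

Let $\check\lambda=\hat N/D$ be the untruncated weight. Completing the square in (1) and using (9),
$$SE(\check\lambda)-SE(\lambda_{MSE})=\frac{\mathcal E^2-(\mathcal E-\nu V)^2}D=\frac{\nu V(2\mathcal E-\nu V)}D .$$
We have $|\mathbf 1_G/D-1/d|\le2|V|/d^2$. Up to $O(\nu\sigma^3/d^2)$, the expectation on $G$ is therefore
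$$\frac{4\nu(1-\nu)\mathbb EA^2+\nu(2-\nu)\mathbb EB^2}d=\frac{\nu^2}g\Big[4(1-\nu)(\omega-b^2)+\frac{2(2-\nu)\,\mathrm{tr}\Sigma^2}{n-1}\Big].$$
Here $\mathrm{tr}\Sigma^2=s-2\sum_xp(x)^3+s^2=1/m+O(b+m^{-2})$. By the last identity in (9), the display equals $M+O(\rho^2/n)$.

Truncation occurs when $b+V<0$. It changes the error by $((b+A)^2-\mathcal E^2)/D$, where $\mathcal E=(b+V)-(b+A)$. This is nonpositive unless $A<-b$, in which case $b>0$ and it is at most $2A^4/(b^2d)$. By Lemma 2,
$$\frac{\mathbb EA^4}{b^2d}\le\frac{C(1/m+\sqrt b+1/n)^2}{n^2d}\le\frac{C\rho^2}n .$$
In the other direction, truncation implies $|V|>b$, so the change is at least $-2\mathcal E^2V^2/(b^2d)$. Taking expectations and using (10) finishes the proof. □

We can now show that Theorem 1(i) has the right order.

**Proposition 1** *There is $c>0$ such that, when $n$ and $m$ are large enough, the weight $(1-c\rho)\hat\lambda$ has gain at least $c^2\rho^2/n$ throughout $\mathcal B_{1/4}(p_0)$, where $p_0=u+n^{-1/2}(e_1-u)$.*

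*Proof* On this ball $\theta(1)\ge1/(2\sqrt n)$, and $b$ and $d$ are of order $1/n$. Apply (3) with $\psi=c\rho\hat\lambda$. Since $\hat\lambda D\le2/n$,
$$\mathrm{Gain}\ge-2c^2\rho^2/n-2c\rho\big[\mathbb E\hat\lambda\mathcal E+\mathbb E(\hat N-D)_+\big].$$
By (9), $\mathbb E(\hat N-D)_+\le\mathbb EV^4/b^3\le C\rho^2/n$.

Next, $\hat\lambda-\lambda_{MSE}=-\nu V/d+O(V^2/d^2)$. This follows from (9) when $|V|\le b/2$, and from boundedness otherwise. Hence
$$\mathbb E\hat\lambda\mathcal E\le-2\nu\,\mathbb EA^2/d+C\rho^{3/2}/n .$$
Finally, $n\mathbb EA^2\ge p(1)\theta(1)^2-b^2\ge\rho/(8n)-C/n^2$. For small $\rho$, the bracket is thus at most $-c_1\rho/n$ with an absolute $c_1>0$. Take $c=\min(1,2c_1/3)$. □

### 5.2 The best weight

Define
$$\Phi(n,m)=\max_{0\le\nu\le1}\left\{\frac{2\nu\,(1+(1-\nu)^2)}m+\frac{4\nu^{1/2}(1-\nu)^{5/2}}{\sqrt n}\right\}.$$
The first numerator increases to $2$. The second increases up to $\nu=1/6$, where it takes its maximum $25\sqrt5/54$. Thus $\rho/2\le\Phi\le2\rho$, and the maximum is attained at some $\nu_0\in[1/6,1]$.

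**Theorem 2** *Let the infima run over all weights.*

(i) *For all $n\ge3$ and $m\ge2$,*
$$\Phi-C\rho^{6/5}\le n\inf_{\tilde\lambda}\sup_p\mathrm{Reg}(\hat p_{\tilde\lambda},p)\le n\sup_p\mathrm{Reg}(\hat p_{\hat\lambda},p)\le\Phi+C\rho^{3/2}.$$

(ii) *As $n,m\to\infty$ at any relative rate,*
$$\inf_{\tilde\lambda}\sup_p\mathbb E\big[SE(\tilde\lambda)-SE(\lambda_{SE})\big]\sim\sup_p\mathbb E\big[SE(\hat\lambda)-SE(\lambda_{SE})\big]\sim\frac1{8n}.$$

*Proof* (i) From $\sum_x\theta(x)^3\le b^{3/2}$ and (9) we get $nM\le\Phi+C\rho^2$. Lemma 4 gives the upper bound.

For the lower bound we may assume that $\rho$ is small, because every regret is nonnegative at $p=u$. Take
$$\varepsilon=\rho^{1/5},\qquad h=\sqrt{(1-\nu_0)/\nu_0}\le\sqrt5,\qquad p_0=u+\frac{h+4\varepsilon}{\sqrt n}(e_1-u).$$
Then $r\le3/\sqrt n$. On $\mathcal B_\varepsilon(p_0)$ we have $\|\sqrt n\,\theta-he_1\|\le C\varepsilon$ and $\sqrt{nb}\ge\varepsilon/2$. Consequently
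$$\nu=\nu_0+O(\varepsilon),\qquad n^{3/2}\sum_x\theta(x)^3=h^3+O(\varepsilon),\qquad nM=\Phi+O(\varepsilon\rho).$$
By Lemma 4, throughout the ball,
$$n\,\mathrm{Reg}(\hat p_{\hat\lambda},p)\ge\Phi-C(\varepsilon\rho+\varepsilon^{-4}\rho^2)=\Phi-2C\rho^{6/5}.$$
By Theorem 1, any other weight gains at most $C\rho^{6/5}/n$ at some point of the ball.

(ii) The regret against the SE oracle is $\mathrm{Reg}+\Gamma$, where $\Gamma(p)=\mathbb E[SE(\lambda_{MSE})-SE(\lambda_{SE})]$. If $b\le1/400$, then, as in Lemma 4,
$$n\Gamma\le\frac{2n\,\mathbb E(\mathcal E-\nu V)^2}d+3ndP(G^c)\le\frac{2n(\mathbb EA^2+\mathbb EB^2)}d+o(1)\le\frac1{10}+o(1).$$

If $b>1/400$, then $\mathbb E[SE(0)-SE(\lambda_{MSE})]=\lambda_{MSE}^2d=O(n^{-2})$, and
$$SE(0)-SE(\lambda_{SE})=A_+^2/b+O(\|\xi\|^3).$$
Indeed, for $\|\xi\|\le\sqrt b/2$ the left side equals $\langle\xi,Z/\|Z\|\rangle_+^2$. Otherwise both it and $A_+^2/b$ are at most $\|\xi\|^2\le C\|\xi\|^3$.

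The summands of $A$ are bounded, so the central limit theorem and Lemma 2 give $n\mathbb EA_+^2=n\mathbb EA^2/2+o(1)$ uniformly. Hence
$$n\Gamma=\frac{\sum_x\theta(x)^3-b^2}{2b}+o(1)\le\frac{\sqrt b-b}2+o(1)\le\frac18+o(1).$$
Together with (i), this proves the upper bound.

Now take $p_0=u+(e_1-u)/2$ and $\varepsilon=\rho^{1/5}$. Uniformly on $\mathcal B_\varepsilon(p_0)$ we have $n\Gamma\to1/8$ and, by Lemma 4, $n\,\mathrm{Reg}(\hat p_{\hat\lambda},p)\to0$. Theorem 1 gives the lower bound. □

**Remark 1** The plug-in weight $\hat\lambda^U_{MSE}$ of Łazęcka and Mielniczuk equals $(g-D)/(g-D+nD)$. At $p=u$ we have $nD\to1$ in $L^2$ as $n,m\to\infty$, so its regret is asymptotic to $1/(4n)$. This exceeds the minimax value in (i) by a factor of order $\min(m,\sqrt n)$.

**Remark 2** For a fixed, positive, non-uniform $p$, the variable $\sqrt n\langle\xi,Z\rangle/D$ has a nondegenerate normal limit. The convergence of $n\lambda_{SE}^U$ to a constant, stated in their Theorem 5(ii), therefore does not hold. This fluctuation of the oracle produces the term $1/(8n)$.

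### 5.3 Arbitrary estimators

Let $Q(x)=Z(x)_+^2$, and let $p^*$ be the Euclidean projection of $\hat p_{\hat\lambda}+3\hat\lambda Q$ on the simplex. The added term returns a little mass to heavy cells. The following result is proved in Appendix C.

**Theorem 3** (i) *As $n,m\to\infty$, with the infimum over all estimators,*
$$\inf_{\tilde p}\sup_p\mathrm{Reg}(\tilde p,p)\ge\frac{2-o(1)}{nm}.$$

(ii) *For all $n\ge3$ and $m\ge2$,*
$$\sup_p\mathrm{Reg}(p^*,p)\le\frac2{nm}+\frac Cn\Big(\frac1{m^{3/2}}+\frac1{\sqrt{mn}}+\frac1n\Big).$$

*In particular, the minimax regret over all estimators is asymptotic to $2/(nm)$ when $m\to\infty$ and $m=o(n)$.*

**Corollary 1** *Let $n,m\to\infty$. The maximal regret of $\hat p_{\hat\lambda}$ is asymptotic to the minimax regret over all estimators if and only if*
$$\limsup\frac m{\sqrt n}\le\kappa_*:=\min_{h>0}\frac{1+h^2+h^4}{2h^3}=1.2313\ldots$$

*Proof* Substituting $\nu=1/(1+h^2)$ gives
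$$m\Phi=2+\max_{h\ge0}\frac{2h^2}{(1+h^2)^3}\Big(\frac{2m}{\sqrt n}h^3-1-h^2-h^4\Big).$$
Pass to a subsequence on which $m/\sqrt n\to\kappa\in[0,\infty]$. If $\kappa\le\kappa_*$, then $m\Phi\to2$, and Theorems 2(i) and 3(i) apply. Otherwise $\Phi-2/m$ is eventually at least a positive multiple of $\rho$. The remainder in Theorem 3(ii) is $o(\rho/n)$, so the ratio of the maximal regrets of $p^*$ and $\hat p_{\hat\lambda}$ stays below a constant smaller than one. □

At the threshold, the maximiser jumps from $h=0$ to $h^2=(1+\sqrt{13})/2$. The least favourable distributions change there from nearly uniform ones to ones with a single cell raised by $h/\sqrt n$.

## 6 Conclusions

For the uniform target, retuning the weight of Łazęcka and Mielniczuk can save at most order $1/(nm^2)+1/n^2$ throughout a ball of fixed relative radius. Their rule is asymptotically minimax among weights against both oracles. A first-order reduction of its maximal regret against the MSE oracle requires leaving the shrinkage family, and is possible exactly beyond $m=\kappa_*\sqrt n$.

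Several questions remain open. For the independence target we have proved only the local bound, and it does not cover tables with a binary response. The exact regret over all estimators is undetermined when $m$ is of order $n$ or larger. All results concern the squared error of probabilities, and we make no claim about estimates of mutual information.

## A Proof of Lemma 2

The first two moments follow from the independence of the centred vectors $\zeta_i$. Identity (5) follows from $\|\zeta_i\|^2=1-s-2\langle p,\zeta_i\rangle$. The usual formula for fourth moments of sums gives
$$\mathbb EA^4\le3\omega^2/n^2+16\|\theta\|^2\omega/n^3,\qquad \mathbb E\langle p,\xi\rangle^4\le C/n^2.$$

Let $H_{ij}=\langle\zeta_i,\zeta_j\rangle$. Then $|H_{ij}|\le2$ and $\mathbb EH_{ij}^2=\mathrm{tr}\Sigma^2\le s$ for $i\ne j$. A product of four such factors has mean zero unless every index occurs at least twice. With four distinct indices its mean is $(\mathrm{tr}\Sigma^2)^2$ or $\mathrm{tr}\Sigma^4$, both at most $s^2$. With at most three, some factor is repeated, and the mean is at most $4s$ in absolute value. Thus $\mathbb EB^4\le C(s^2+s/n)/n^4$. The bound for $\|\xi\|^2$ now follows from (5). □

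## B Proof of Lemma 3

(a) In case (i), $\theta(p)-\theta(p_0)=p-p_0$. In case (ii), use $\|v^X\|\le\sqrt l\,\|v\|$ and $\|p^Y\|^2\le2\Lambda/l$, together with their symmetric versions. These give $\|\theta(p)-\theta(p_0)\|\le C\|p-p_0\|$. For small $\varepsilon$, in both cases,
$$r^2/4\le\|\theta\|^2+1/n\le4r^2 .$$
Finally, $\max p\le C/m+\|\theta\|\le C\mu$.

(b) We have $\mathbb E\|\theta+\xi\|^2=\|\theta\|^2+(1-s)/n\ge r^2/8$. This uses $s=1/m+\|\theta\|^2$ in case (i), and $s\le2\Lambda/k\le1/2$ in case (ii). By Lemma 2 and (a), the fourth central moment of $\|\theta+\xi\|^2$ is at most $C(\mu r^2/n)^2=C\gamma^2r^8$. So $\|\theta+\xi\|\ge r/4$ outside an event of probability $C\gamma^2$. This settles case (i).

In case (ii),
$$Z=\theta+\xi-\xi^X\otimes p^Y-p^X\otimes\xi^Y-\xi^X\otimes\xi^Y.\tag{11}$$
It suffices to show that each of the last three terms exceeds $r/24$ in norm with probability at most $C\gamma^2$.

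The variable $\|\xi^X\otimes p^Y\|^2$ has mean at most $2\Lambda/(ln)$, which is at most $r^2/1200$ for large $k_0$. By Lemma 2 applied to the margin, its fourth central moment is at most
$$C\big[(1/k+1/n)/(l^2n^2)\big]^2\le C\gamma^2r^8 .$$
Markov's inequality handles this term and the symmetric one. For the last term, $\mathbb E\|\xi^X\|^2\|\xi^Y\|^2\le C/n^2\le C\gamma^2r^2$ by (6).

(c) Only case (ii) needs proof. The matrix $nZ/(n-1)$ is the unbiased sample covariance of the row and column indicators, and hence a U-statistic. So the $Z_{-i}$ average to $(1-(n-1)^{-2})Z$, and (2) gives
$$\mathcal E=\frac1n\sum_i\langle\zeta_i,Z_{-i}\rangle+O(n^{-2}).$$
Insert (11) for each $Z_{-i}$. Its first two terms contribute $A+B$.

The third contributes, up to sign, the average of $\langle\zeta_i,\zeta_j^X\otimes p^Y\rangle$ over $i\ne j$. Terms with different index sets are uncorrelated. This kernel is the double centring of $\langle e_{x_i},e_{x_j}^X\otimes p^Y\rangle$, whose second moment is at most $(2\Lambda/k)(2\Lambda/l)^2$. The contribution therefore has second moment at most $C/(n^2ml)$. The fourth term similarly gives $C/(n^2mk)$.

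The fifth contributes, up to sign,
$$\frac1{n(n-1)^2}\sum_i\sum_{j,j'\ne i}\langle\zeta_i,\zeta_j^X\otimes\zeta_{j'}^Y\rangle .$$
All summands are bounded and centred. Those with $j\ne j'$ are mutually uncorrelated unless their index sets coincide. Those with $j=j'$ are independent when their index sets are disjoint. Each of the two partial sums thus has second moment $O(n^3)$, and the display has second moment $O(n^{-3})$. □

## C Proof of Theorem 3

(i) We use a van Trees argument (see Gill and Levit 1995). Let $\varepsilon=m^{-1/3}$. Draw $\alpha\in(0,\varepsilon/n)$ with density proportional to $\sin^2(\pi n\alpha/\varepsilon)$, whose Fisher information is $4\pi^2n^2/\varepsilon^2$. Then draw $p$ from the Dirichlet distribution with all parameters $1/(m\alpha)$.

Given $\alpha$ and the data, the mean of $p$ is $u+z_\alpha Z$, where $z_\alpha=n\alpha/(1+n\alpha)$. Hence
$$\mathbb E\|\tilde p-p\|^2=\mathbb E\|\tilde p-u-z_\alpha Z\|^2+\mathbb E\|u+z_\alpha Z-p\|^2 .$$
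Given $(\alpha,p)$, the last term is the risk of a constant weight, so it is at least the oracle risk. The average regret is therefore at least $\mathbb E(S-z_\alpha\sqrt D)^2$, where $S=\langle\tilde p-u,Z\rangle/\sqrt D$, with $S=0$ if $D=0$.

Let $\ell$ be the $\alpha$-derivative of the log joint density of $\alpha$ and the data. Integration by parts gives
$$\mathbb E\big[(S-z_\alpha\sqrt D)\ell\big]=\mathbb E\frac{n\sqrt D}{(1+n\alpha)^2}\ge(1-o(1))\sqrt n,$$
because $\mathbb E_p\sqrt D\ge\sqrt d\,(1-C\sqrt\rho)$ by (10), and $d\ge g/n$.

Given $\alpha$ and the counts $n_j(x)$ after $j$ observations, the next observation has law $P_j(x)=(1/m+\alpha n_j(x))/(1+\alpha j)$. Also
$$\mathrm{Var}(n_j(x)\mid\alpha)=\frac{jg}m\cdot\frac{1+\alpha j}{1+\alpha}.$$
The Fisher information about $\alpha$ added by this observation is thus
$$\mathbb E\Big[\sum_x\frac{(\partial_\alpha P_j(x))^2}{P_j(x)}\,\Big|\,\alpha\Big]\le\frac{m\sum_x\mathrm{Var}(n_j(x)\mid\alpha)}{(1+\alpha j)^3}\le mj .$$
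So $\mathbb E\ell^2\le mn^2/2+4\pi^2n^2/\varepsilon^2=(1+o(1))mn^2/2$. The Cauchy–Schwarz inequality proves (i).

(ii) Write $\lambda=\lambda_{MSE}$, $\rho_1=1/m+1/n$ and $w=\nu^2\sum_x\theta(x)_+^3$. By (9),
$$w\le C\rho/n,\qquad n\nu^2\sigma^2\le w+C\rho_1/n.\tag{12}$$
Lemma 4 and (10) then give
$$\mathrm{Reg}(\hat p_{\hat\lambda},p)\le\frac2{nm}+4w+C\sqrt\rho\,\Big(w+\frac{\rho_1}n\Big)+\frac{C\rho^2}n.\tag{13}$$

Projection does not increase the error. Since $\|Q\|\le D$ and $\hat\lambda D\le2/n$,
$$\|p^*-p\|^2\le SE(\hat\lambda)+6\hat\lambda\langle\xi-\hat\lambda Z,Q\rangle+C/n^2 .$$
Replacing $\hat\lambda$ by $\lambda$ in the middle term changes it by $6(\hat\lambda-\lambda)\langle\xi-\lambda Z-\hat\lambda Z,Q\rangle$. We have
$$|\hat\lambda-\lambda|D\le\nu|V|,\qquad \mathbb E\|\xi-\lambda Z\|^2\le1/n,\qquad \hat\lambda^2D\le2/n .$$
So the mean absolute change is at most $C\nu\sigma/\sqrt n\le Cn^{-1}\sqrt{w+\rho_1/n}$.

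Jensen's inequality and $0\le\nu-\lambda\le2/n$ give $\lambda^2\mathbb E\langle Z,Q\rangle\ge w-C/n^2$. Next,
$$\mathbb E\,\xi(x)Q(x)=\mathbb E\,\xi(x)\big(Z(x)_+^2-\theta(x)_+^2\big)\le\mathbb E\,\xi(x)^2\big(2|\theta(x)|+|\xi(x)|\big).$$
The binomial second and fourth moments give $\mathbb E|\xi(x)|^3\le C((p(x)/n)^{3/2}+p(x)/n^2)$. Summing over $x$, and using $\lambda b\le1/n$ and $\lambda s\le\rho_1$,
$$\lambda\,\mathbb E\langle\xi,Q\rangle\le C\lambda\big(\sqrt{sb}/n+\sqrt s\,n^{-3/2}+n^{-2}\big)\le C\sqrt{\rho_1}\,n^{-3/2}.$$

Combining these bounds with (13),
$$\mathrm{Reg}(p^*,p)\le\frac2{nm}-2w+C\Big(\sqrt\rho\,w+\frac{\sqrt w}n\Big)+\frac Cn\Big(\rho^2+\rho_1\sqrt\rho+\sqrt{\rho_1/n}\Big).$$
By (12), the third term is at most $C\rho\sqrt{w/n}\le2w+C\rho^2/n$. Finally, $2m^{-1}n^{-1/4}\le m^{-3/2}+(mn)^{-1/2}$, so the last bracket is at most $C(m^{-3/2}+(mn)^{-1/2}+n^{-1})$. □

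## References

Brown LD (1971) Admissible estimators, recurrent diffusions, and insoluble boundary value problems. Ann Math Stat 42:855–903

Chen Y, Lei L (2026) Compound estimation for binomials. arXiv:2512.25042

Donoho DL, Johnstone IM (1995) Adapting to unknown smoothness via wavelet shrinkage. J Am Stat Assoc 90:1200–1224

Fienberg SE, Holland PW (1973) Simultaneous estimation of multinomial cell probabilities. J Am Stat Assoc 68:683–691

Fudenberg D, Harris C (1992) Evolutionary dynamics with aggregate shocks. J Econ Theory 57:420–441

Gill RD, Levit BY (1995) Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli 1:59–79

Hall P, Johnstone I (1992) Empirical functionals and efficient smoothing parameter selection. J R Stat Soc B 54:475–530

Hall P, Marron JS (1987) Extent to which least-squares cross-validation minimises integrated square error in nonparametric density estimation. Probab Theory Relat Fields 74:567–581

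Hausser J, Strimmer K (2009) Entropy inference and the James–Stein estimator, with application to nonlinear gene association networks. J Mach Learn Res 10:1469–1484

Hodges JL, Lehmann EL (1951) Some applications of the Cramér–Rao inequality. In: Proceedings of the second Berkeley symposium on mathematical statistics and probability, pp 13–22

Łazęcka M, Mielniczuk J (2022) Squared error-based shrinkage estimators of discrete probabilities and their application to variable selection. Stat Pap. https://doi.org/10.1007/s00362-022-01308-w

Muandet K, Sriperumbudur B, Fukumizu K, Gretton A, Schölkopf B (2016) Kernel mean shrinkage estimators. J Mach Learn Res 17(48):1–41

Sechidis K, Azzimonti L, Pocock A, Corani G, Weatherall J, Brown G (2019) Efficient feature selection using shrinkage estimators. Mach Learn 108:1261–1286

Stone M (1974) Cross-validation and multinomial prediction. Biometrika 61:509–515

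Utpala S, Sriperumbudur BK (2022) Shrinkage estimation of higher order Bochner integrals. arXiv:2207.06357

Xie X, Kou SC, Brown L (2016) Optimal shrinkage estimation of mean parameters in family of distributions with quadratic variance. Ann Stat 44:564–597
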